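# Bounding the Wire Length Cost of Removing White Space in Floorplanning

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed floorplan topology, the best use of white space can be computed by min-cost flow. We ask how much wire length white space can save when the topology is also free. We consider hard blocks with pins at their centers, weighted nets of any degree, half-perimeter wire length, and no fixed pins. For $m$ identical square blocks, we show that any floorplan can be converted in polynomial time into a near-square one, compacted to the lower-left corner, with at most 300 times the wire length. The best earlier bound we know is $O(\log m)$. For blocks of arbitrary sizes and aspect ratio at most $\alpha$, and any $\varepsilon>0$, we show that some floorplan has both area within a factor $1+\varepsilon$ of the minimum and wire length within a factor $C(\alpha,\varepsilon)$ of the minimum. This factor depends neither on the number of blocks nor on the range of their sizes. No such factor exists for $\varepsilon=0$.

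## 1. Introduction

A floorplan is judged first by its area and its wire length. Representations such as the sequence pair [9] are usually evaluated by pushing all blocks to the left and down, which favors area. Tang, Tian and Wong [12] observed that this can waste wire. They gave a min-cost flow algorithm that distributes white space optimally for a given topology, and reported an average gain of 4.2% on benchmarks. The arrangement of white space remains an active topic in placement [8].

Their result suggests a question about the two objectives themselves. Suppose one designer may use any topology and unlimited white space, while another may use any topology but almost no white space. How much shorter can the first designer's wires be?

A simple example shows that the conflict is real. Take one unit square and $k$ squares of side $1/k$, with one net joining the small squares. Minimum area forces the small squares into a row of length 1, although they could form a cluster of side about $1/\sqrt k$. In this example a little extra area removes the conflict. It is not clear that this is always so, because a floorplan may contain holes and blocks at many scales, and each scale may add to the cost of closing the holes.

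Earlier work concerns identical blocks and two-pin nets, under the name two-dimensional arrangement. The methods of Even, Naor, Rao and Schieber [5] and of Rotter and Vygen [10] order the blocks and lay them along a space-filling curve. Gupta and Sidiropoulos [7, footnote 1] note that these methods bound the ratio between the optimum in the square grid and the optimum in the infinite grid by $O(\log m)$, and that they know no better bound. Passing through a linear order can indeed lose a logarithmic factor [10]. Moreover, Dymond, Kaluža and Kopecká [4], answering a question of Feige, proved that no constant factor can hold for every individual wire. We know of no earlier result for blocks of different sizes.

In this paper we show that the loss in *total* wire length is bounded, in the model stated in the abstract. For identical squares, all white space can be removed at a factor of 300, using only assignment problems. For blocks of different sizes and bounded aspect ratio, area and wire length can be approximated simultaneously, within $1+\varepsilon$ and within a constant. The second result is an existence theorem, and its floorplan need not be compacted.

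Several of our tools have earlier sources. Randomly shifted grids are standard [2]. Lemma 1 is a discrete form of the fact that monotone maps have bounded variation [1]. Random cyclic shifts onto irregular sets of free sites, and the interleaving of dilated layouts, both appear in [7]. Shelf packing is from [3], and setting aside a size class of small area is a standard device in packing.

Section 2 fixes notation. Section 3 states the problem and gives two algorithms. Section 4 applies them to compaction, fixed frames and minimum area. Section 5 gives worst-case examples, and Section 6 concludes.

## 2. Preliminary

A *block* $b$ is an axis-parallel rectangle that may be translated. Its *size* $a(b)$ is its longer side, and its area is $A(b)$. A *floorplan* places the blocks with disjoint interiors, and its area is that of its bounding box.

For a finite point set $Z$, let $\mathrm{HP}(Z)$ be the width plus the height of its bounding box. A *net* $X$ is a set of at least two blocks, and $\mathrm{HP}(X)$ refers to their centers. The wire length is $\sum_X\omega(X)\,\mathrm{HP}(X)$, with weights $\omega(X)\ge0$.

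We always start from a *reference floorplan* $P$. We write $p_b$ for the center of $b$ in $P$, and $r(X)$ for the value of $\mathrm{HP}(X)$ in $P$. Distances are $\ell_\infty$ distances unless stated otherwise. If all aspect ratios are at most $\alpha$, then for $b\neq b'$ and $b\in X$,
$$\|p_b-p_{b'}\|\ge \frac{a(b)}{2\alpha},\qquad r(X)\ge\frac{a(b)}{2\alpha}. \tag{1}$$

A square grid of pitch $g$ with a uniformly random shift splits a point set $Z$ with probability at most $\mathrm{HP}(Z)/g$. The same holds for integer points, integer pitch and integer shifts.

We use one result from analysis. For a function $F$ on the unit torus, extended periodically, let $\mathcal MF(y)$ be the supremum of the averages of $|F|$ over axis-parallel squares centered at $y$. The Hardy–Littlewood theorem [11] gives $\int(\mathcal MF)^2=O(\int F^2)$. Hence, if $F$ is random and $y$ is uniform and independent of $F$,
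$$\Pr[\mathcal MF(y)\ge\tau]=O\Big(\tau^{-2}\,\mathbb E\!\int F^2\Big). \tag{2}$$

## 3. Problem and Solution

**Problem 1.** *Given a reference floorplan $P$ and a target region, find a random floorplan in the region such that $\mathbb E\,\mathrm{HP}(X)\le C\,r(X)$ for every set $X$ of at least two blocks, with $C$ as small as possible.*

We call $C$ the *stretch*. For any nets and weights, some outcome of such a random floorplan has at most $C$ times the wire length of $P$. In particular, $P$ may be a floorplan of minimum wire length.

### 3.1 Identical Blocks

Let the blocks be unit squares, and let the target be a set of sites in $\mathbb Z^2$. We first show that a full grid can be mapped cheaply into any sufficiently large set of free sites, however irregular.

**Lemma 1.** *Let $G=\{0,\dots,k-1\}^2$, and let $F\subset[0,D]^2$ have at least $k^2$ points. There is a random injection $f:G\to F$ with $\mathbb E\,\mathrm{HP}(f(X))\le 34(D/k)\,\mathrm{HP}(X)$ for all $X\subseteq G$.*

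*Proof.* Discard points so that $|F|=k^2$. Let $g:G\to F$ be a bijection maximizing $\sum_p\langle p,g(p)\rangle$. Set $f(p)=g((p+t)\bmod k)$, with $t$ uniform in $G$.

Duality for the assignment problem gives prices $\pi(v)$ such that $g(p)$ attains the maximum in
$$\phi(z)=\max_{v\in F}\big(\langle z,v\rangle-\pi(v)\big)$$
at $z=p$. Thus $\phi$ is convex on $\mathbb R^2$, its slopes in both coordinates lie in $[0,D]$, and $g(p)$ is a subgradient at $p$.

Let $r=\mathrm{HP}(X)$, which we may assume is a positive integer. For $q\in G$ put
$$\Lambda(q)=\sum_{j=1}^2\big[\phi(q+2re_j)+\phi(q-2re_j)-2\phi(q)\big].$$
The function $\psi(z)=\phi(z)-\phi(q)-\langle g(q),z-q\rangle$ is convex and nonnegative. Its values at the four points $q\pm2re_j$ add up to $\Lambda(q)$. Hence $\psi\le\Lambda(q)$ on the $\ell_1$ ball of radius $2r$ around $q$. For $p\in G$ with $\|p-q\|_1\le r$, the subgradient inequality gives
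$$\Lambda(q)\ge\psi(p\pm re_j)\ge\pm r\,(g_j(p)-g_j(q)).$$
So the images of all such $p$ have half perimeter at most $4\Lambda(q)/r$.

Along a row of $G$, the terms of $\Lambda$ with $j=1$ telescope to a difference of two sums. Each sum consists of $2r$ increments $\phi(z+2re_1)-\phi(z)\in[0,2rD]$. The row total is therefore at most $4r^2D$. Columns are alike, so the mean of $\Lambda$ over $G$ is at most $8r^2D/k$.

Fix $x\in X$ and let $q=(x+t)\bmod k$, which is uniform in $G$. Reduction modulo $k$ splits $X+t$ with probability at most $r/k$, at a cost of at most $2D$. Otherwise the cost is at most $4\Lambda(q)/r$. The expectation is at most $(2+32)rD/k$. ∎

Lemma 1 needs $k^2$ free sites even to place a sparse subset of $G$. We guarantee these sites by holding back a random part of the blocks until the end.

**Algorithm Fill**$(S,T)$, for $S,T\subset\mathbb Z^2$ with $|S|=|T|=m$

1. If $m\le150^2$, return any bijection. Otherwise let $k=\lfloor\sqrt m/4\rfloor$.
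2. Cut $S$ into tiles by a randomly shifted grid of pitch $k$.
3. List $S$ cyclically, tile by tile, and choose a uniformly random run of $k^2$ consecutive points. The *reserve* $S'$ is the union of the tiles that meet the run.
4. Map the other tiles, one at a time, into the currently free sites of $T$ by Lemma 1.
5. Apply Fill to $S'$ and the remaining sites.

Each tile has at most $k^2$ points, so $k^2\le|S'|<3k^2<m$. At least $|S'|$ sites are free throughout Step 4, and the algorithm is well defined.

**Theorem 1.** *Let $P$ be a floorplan of $m$ unit squares, and let $T\subset\mathbb Z^2\cap[0,D]^2$ have $m$ sites. There is a random floorplan with center set $T$ and stretch at most $300D/\sqrt m$. For given weighted nets, a floorplan on $T$ with at most $300D/\sqrt m$ times the wire length of $P$ can be found in deterministic polynomial time.*

*Proof.* Add one uniform vector from $[0,1)^2$ to all centers and round down. The resulting points are distinct, and the expected half perimeter of every net is unchanged. It therefore suffices to bound the stretch of Fill, which we do by induction on $m$.

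Let $r\ge1$ be the half perimeter of $X\subseteq S$. If $m\le150^2$, the cost is at most $2D\le300Dr/\sqrt m$. Otherwise $0.24\sqrt m\le k\le\sqrt m/4$, and there are three contributions.

- The grid splits $X$ with probability at most $r/k$. This contributes at most $2Dr/k$.
- If $X$ lies in a tile outside the reserve, its expected cost is at most $34Dr/k$.
- A given tile enters the reserve with probability at most $2k^2/m$. By induction, the expected cost is then at most $300Dr/k$.

The total is at most
$$\frac{36Dr}{k}+\frac{600Drk}{m}\le\frac{150Dr}{\sqrt m}+\frac{150Dr}{\sqrt m}.$$

Each random choice has polynomially many distinct outcomes. To derandomize, choose the rounding of least wire length. At each level, choose the grid and the run that minimize the weighted sum of the bounds $2D$, $34Dr/k$ and $300Dr/k$ for the three cases. Then choose the best shift $t$ for each tile. Each tile requires one assignment problem, which is a min-cost flow. ∎

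### 3.2 Blocks of Different Sizes

An assignment cannot exchange blocks of different sizes, so we need another method. We dilate pieces of $P$ and overlay them at random, which spreads the block area almost evenly. We then place the largest blocks and recurse on the rest. The white space is now shared by less block area, so its fraction rises on average. This rise will pay for the cuts made in each round.

We begin with two packing lemmas.

**Lemma 2** ([3]). *Blocks of size at most $a$ and total area $A$ fit in a strip of width $W>a$ and height $a+A/(W-a)$.*

*Proof.* Fill shelves from left to right in order of nonincreasing height. Each shelf but the last is filled to width more than $W-a$, by blocks at least as tall as the next shelf. ∎

**Lemma 3.** *Consider $n$ square bins of side $u$, and blocks of $P$ with size at most $\gamma u$ and total area at most $d\,nu^2$. The blocks can be randomly assigned to bins so that every bin receives area at most $(d+4\gamma^2)u^2$, and every set $X$ is split with probability at most $r(X)/(\gamma u)$.*

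*Proof.* Group the blocks by their centers, using a random grid of pitch $\gamma u$. Each group has area at most $(2\gamma u)^2$. Put each group in the currently least loaded bin. ∎

Let $c_0$ be a sufficiently small absolute constant. An *instance with slack* $s\in(0,1]$ consists of a square $R$ of side $\ell_0$ and a set of blocks of $P$ with aspect ratio at most $\alpha$, such that
$$\text{total area}\le(1-s)\ell_0^2,\qquad\text{every size}\le\kappa^{15}\ell_0,\qquad\text{where }\kappa=c_0s/\alpha .$$
We scale so that $\ell_0=1$, and set
$$\theta=\kappa^3,\quad\beta=\kappa^5,\quad\zeta=\kappa^6,\quad M=\kappa^{-2},\quad\lambda=\kappa^{-8}.$$
All constants in $O(\cdot)$ are absolute. We use $\kappa\le c_0s$ and $\alpha\kappa\le c_0$ freely.

**Step 1: large and small blocks.** Sort the blocks by nonincreasing size. The *large* blocks form the shortest prefix of area at least $\beta$; if there is none, all blocks are large. Their total area is at most $\beta+\zeta$. The other blocks are *small*, with total area $\delta$. Thus $\delta\le1-s$, and $\delta\le1-s-\beta$ if a small block exists. Let $a_*$ be the least size of a large block, and put $\ell_*=\kappa^{-15}a_*\le1$.

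**Step 2: overlay.** Group the blocks into *tiles* by their centers, using a random grid of pitch $1/(2\lambda)$. Give each tile $i$ an independent uniform point $t_i$ of the unit torus. A block $b$ of tile $i$ receives the point
$$y_b=\lambda p_b+t_i \pmod 1 .$$
Within a tile, torus distances between these points are exactly $\lambda$ times the distances in $P$.

The *$\mu$-copy* of $b$ is $b$ scaled by $\mu$ and centered at $y_b$. The $\lambda$-copies from one tile have disjoint interiors, since they fit in a square of side $1/2+\kappa^7<1$. The same is then true of the $M$-copies. We say that a region *holds* $b$ if it contains $y_b$.

**Step 3: cells.** We *mark* two kinds of half-open, axis-parallel squares on the torus.

- The *guard* of a large block $b$ is the square of side $Ma(b)$ centered at $y_b$.
- A square of side $t\in[\ell_*,1]$ is *overloaded* if it holds small blocks of total area more than $(\delta+\zeta)t^2$, or if the large blocks it holds with $Ma(b)\le t$ have total area more than $\theta t^2$.

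Define the $\frac18$-Lipschitz function
$$h(y)=\max\Big\{\ell_*,\ \sup_{S\text{ marked}}\big(\mathrm{side}(S)-\tfrac18\,\mathrm{dist}(y,S)\big)\Big\}\le1 .$$
Cut the torus open at an independent uniform point $o$, and identify it with $R$. A dyadic subsquare of $R$ is *terminal* if its side is at most four times the value of $h$ at its center. The *cells* are the maximal terminal squares. They partition $R$.

A cell $Q$ of side $\ell$ satisfies
$$h(y)\le\ell\le6h(y)\qquad(y\in Q). \tag{3}$$
Indeed, $h(y)\ge\ell/4-\ell/16$. If $Q\ne R$, its parent is not terminal, so $h(y)<\ell/2+\ell/8$. If $Q=R$, then $h\le1=\ell$.

No cell is overloaded. For $Q\neq R$ this follows from $h<\ell$ on $Q$, and for $Q=R$ from Step 1. By (3), we also have $\ell\ge\ell_*$, and $Ma(b)\le\ell$ for each large block held by $Q$. Hence $Q$ holds small blocks of area at most $(\delta+\zeta)\ell^2$, and large blocks of area $L\ell^2$ with $L\le\theta$.

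**Step 4: packing a cell.** Call a block held by $Q$ *coarse* if its size exceeds $\kappa^{30}\ell$, and *huge* if its size exceeds $\kappa^7\ell$. Small blocks have size at most $\kappa^{15}\ell$. So huge blocks are large, and their size is at most $\kappa^2\ell$.

By Lemma 2, pack the huge blocks along the top of $Q$, in height at most $2\kappa^2\ell$. Let the other coarse blocks have area $c_1\ell^2$, and pack them in a bottom strip of height $(c_1+3\kappa^7)\ell$. The two packings are disjoint because $c_1\le1-s+2\theta$.

Draw a grid of pitch $u=\kappa^{14}\ell$. Its squares inside $Q$ that overlap neither the bottom strip nor a huge block are the *bins*. The grid squares overlapping a huge block $b$ have area at most $(1+2\alpha\kappa^7)^2A(b)$. So if the coarse blocks have area $c\ell^2$, the bins have total area at least
$$(1-c-O(\alpha\kappa^7))\ell^2\ge(1-c-\zeta)\ell^2 .$$

Let $e\ell^2$ be the area of the blocks in $Q$ that are both large and coarse. Put $w=1-\delta-\zeta-L$, so that $1-c-\zeta\ge w-\zeta\ge s/2$. The ratio of unplaced block area to bin area is at most
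$$\frac{1-w-c}{1-c-\zeta}=1-\frac{w-\zeta}{1-c-\zeta}\le1-(w-\zeta)(1+e)\le1-(w-\zeta)-\frac{se}2 .$$
Distribute the unplaced blocks by Lemma 3 with $\gamma=\kappa^4$. Every bin of $Q$ then receives area at most $(1-s')u^2$, where
$$s'=1-\delta-3\zeta-\mathrm{loss}(Q),\qquad \mathrm{loss}(Q)=L-\frac{se}{2}\in[0,\theta]. \tag{4}$$
Here $s/2\le s-2\theta\le s'\le1$. The unplaced blocks have size at most $\kappa^{16}u\le(\kappa/2)^{15}u$. Thus each bin is an instance with slack $s'$.

The method is summarized as follows.

**Algorithm Pack**

1. Separate the large blocks from the small ones.
2. Overlay the dilated tiles at random.
3. Partition the square into cells.
4. In each cell, place the coarse blocks and distribute the rest to bins.
5. Apply Pack to each nonempty bin, with the same reference floorplan $P$ and fresh randomness.

The side of the square at least halves in each call, so the recursion has bounded depth and returns a floorplan.

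To analyze it, fix a set $X$ of at least two blocks and a block $x\in X$, and write $r=r(X)$. We say that $X$ *survives* if all its blocks go to the same bin. Below, $\mathrm{HP}(X)$ refers to the final floorplan.

**Lemma 4.** $\mathbb E\big[\mathrm{HP}(X)\,\mathbf 1\{X\text{ does not survive}\}\big]\le\kappa^{-31}r.$

*Proof.* The tiling splits $X$ with probability at most $2\lambda r$. If it does not, the points $y_b$ with $b\in X$ have half perimeter $\lambda r$, and the cut at $o$ splits them with probability at most $\lambda r$. Since $\mathrm{HP}(X)\le2$, these events contribute $O(\lambda r)$.

Suppose that neither occurs. Each block ends inside the cell that holds it, so (3) gives $\mathrm{HP}(X)=O(h(y_x)+\lambda r)$. If $h(y_x)\le\lambda r$, this is $O(\lambda r)$. Otherwise every cell holding a block of $X$ has side at least $\frac78h(y_x)$. These cells can differ only if the points are split by the dyadic grid of least pitch at least $\frac78h(y_x)$. Since $h$ is determined before $o$ is chosen, this has probability $O(\lambda r/h(y_x))$. Splitting between cells thus contributes $O(\lambda r)$.

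Finally, suppose that one cell of side $\ell$ holds $X$, so that $\mathrm{HP}(X)\le2\ell$. If a block of $X$ is coarse, then $\ell\le2\alpha\kappa^{-30}r$ by (1). If none is, Lemma 3 splits $X$ with probability at most $r/(\kappa^{18}\ell)$. The total is $O(\alpha\kappa^{-30})r\le\kappa^{-31}r$. ∎

We say that a marked square $S$ *reaches* $y$ if $\mathrm{dist}(y,S)\le8\,\mathrm{side}(S)$. Suppose $S$ does not reach $y$. Then its term in $h(y)$ is negative, and its term at the center of any dyadic square of side $\ell$ containing $y$ is less than $\ell/16$. Consequently:

(∗) *Unmarking squares that do not reach $y$ does not change the cell containing $y$.*

In the next two lemmas, the tiling is fixed arbitrarily.

**Lemma 5.** *Let $z$ be any block.*

*(a) No guard of another block in the tile of $z$ reaches $y_z$. The probability that a guard from another tile reaches $y_z$ is $O(\alpha\kappa)$.*

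*(b) The probability that an overloaded square reaches $y_z$ is $O(\kappa^3)$.*

*(c) If $z$ is large, it is coarse with probability at least $1/2$. This remains true if cells are built from a fixed subset of the guards, with no overloaded squares marked.*

*Proof.* (a) For $b\ne z$ in the same tile, (1) gives $\mathrm{dist}(y_b,y_z)\ge\lambda a(b)/(2\alpha)>9Ma(b)$. The point $y_z$ is uniform and independent of the other tiles. Their guards reach it with probability at most $\sum_{b\text{ large}}(17Ma(b))^2=O(\alpha M^2\beta)=O(\alpha\kappa)$.

(b) Let $z$ lie in tile $i$. Suppose that an overloaded square $S$ of side $t$ reaches $y_z$. Lift $S$ to the plane. The concentric square of side $2t$ lies in the square of side $20t$ centered at a lift of $y_z$.

Suppose first that $S$ is overloaded by small blocks. Let $\rho_j$ be $\lambda^{-2}$ times the indicator of the $\lambda$-copies of the small blocks of tile $j$, and let $\rho=\sum_j\rho_j$. The $\rho_j$ are independent and take values in $[0,\lambda^{-2}]$. At every point, $\mathbb E\rho=\delta$.

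The $\lambda$-copies of the small blocks held by $S$ lie in the concentric square $S^+$ of side $(1+\kappa^7)t$. Hence
$$\int_{S^+}(\rho-\delta)\ge(\zeta-3\kappa^7)t^2\ge\zeta t^2/2,$$
and $\mathcal M(\rho-\delta)(y_z)\ge\zeta/800$. The function $F=\sum_{j\ne i}(\rho_j-\mathbb E\rho_j)$ differs from $\rho-\delta$ by at most $\lambda^{-2}$. So $\mathcal MF(y_z)\ge\zeta/1000$. Now $F$ is independent of $y_z$, and $\mathbb EF^2\le\sum_j\mathbb E\rho_j^2\le\lambda^{-2}$ at every point. By (2), this case has probability $O(\lambda^{-2}\zeta^{-2})=O(\kappa^4)$.

Suppose next that $S$ is overloaded by large blocks. Let $\sigma_j$ be $M^{-2}$ times the indicator of the $M$-copies of the large blocks of tile $j$. The copies responsible for the overload lie in the concentric square of side $2t$. So $\mathcal M(\sum_j\sigma_j)(y_z)\ge\theta/400$. Since $\sigma_i\le M^{-2}=\kappa\theta$, the function $F'=\sum_{j\ne i}\sigma_j$ satisfies $\mathcal MF'(y_z)\ge\theta/500$. Independence gives
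$$\mathbb EF'^2\le2\beta M^{-2}+4\beta^2=O(\kappa^9).$$
By (2), this case has probability $O(\kappa^3)$.

(c) By (a) and (b), with probability at least $1/2$ no marked square other than the guard of $z$ reaches $y_z$. Then $h(y_z)\le\max\{\ell_*,Ma(z)\}\le\kappa^{-15}a(z)$. The bound $\ell\le6h(y_z)$ in (3), which holds for any family of marks, shows that $z$ is coarse. ∎

Let $Q_x$ be the cell holding $x$. The next lemma shows that its expected loss is less than $\beta$ by a definite margin.

**Lemma 6.** *If $x$ is small, then $\mathbb E\,\mathrm{loss}(Q_x)\le(1-s/4)\beta+O(\kappa\beta)$.*

*Proof.* Call a block *foreign* if it is large and lies outside the tile of $x$. Build a second partition $\mathcal Q'$ with the same $\ell_*$ and $o$, marking only the guards of foreign blocks. For a cell $Q'$ of $\mathcal Q'$, define
$$\mathrm{loss}'(Q')=\sum_{\substack{b\text{ foreign}\\ y_b\in Q'}}\frac{A(b)}{\mathrm{area}(Q')}\Big(1-\frac s2\,\mathbf 1\{b\text{ is coarse in }Q'\}\Big)\ge0 .$$
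Let $Q'_x$ be the cell of $\mathcal Q'$ holding $x$. The point $y_x$ is uniform and independent of $\mathcal Q'$ and the foreign points. Averaging over it and using Lemma 5(c),
$$\mathbb E\,\mathrm{loss}'(Q'_x)=\sum_{b\text{ foreign}}A(b)\Big(1-\frac s2\Pr[b\text{ is coarse in }\mathcal Q']\Big)\le(1-s/4)(\beta+\zeta).$$

Suppose that no overloaded square reaches $y_x$. Since $x$ has no guard, Lemma 5(a) and (∗) give $Q_x=Q'_x$. Let $\ell$ be its side. Any other block of the tile of $x$ held by this cell has its center within $\ell/\lambda$ of $p_x$. By (1), its size is at most $2\alpha\ell/\lambda$. These blocks are disjoint in $P$, so their total area is $O(\alpha^2\ell^2/\lambda^2)$. Hence $\mathrm{loss}(Q_x)\le\mathrm{loss}'(Q'_x)+O(\kappa^6)$.

The remaining event has probability $O(\kappa^3)$, and the loss never exceeds $\theta$. It contributes $O(\kappa^6)$. Since $\kappa^6=\zeta=\kappa\beta$, the lemma follows. ∎

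**Theorem 2.** *On an instance with slack $s$, Algorithm Pack has stretch at most $\kappa^{-36}=(\alpha/(c_0s))^{36}$.*

*Proof.* Let $s'$ be the value (4) for $Q_x$. We first show that
$$\mathbb E\big[(s/s')^{36}\,\mathbf 1\{X\text{ survives}\}\big]\le1-\beta. \tag{5}$$

If $x$ is large, $X$ survives with probability at most $1/2$, by Lemma 5(c). Also $(s/s')^{36}\le(1-2\theta/s)^{-36}\le3/2$. This gives (5).

If $x$ is small, then $\delta\le1-s-\beta$. So $s'\ge s+\Delta$, where $\Delta=\beta-3\zeta-\mathrm{loss}(Q_x)$ and $|\Delta|\le\theta$. Lemma 6 gives
$$\mathbb E\Delta\ge s\beta/5,\qquad \mathbb E\Delta^2\le\beta^2+\theta\,\mathbb E\,\mathrm{loss}(Q_x)=O(\theta\beta).$$
By Taylor's formula,
$$\mathbb E(1+\Delta/s)^{-36}\le1-\frac{36\beta}5+O\Big(\frac{\theta\beta}{s^2}\Big)\le1-\beta ,$$
since $\theta/s^2\le\kappa$. This proves (5).

Now use induction on $\lfloor\ell_0/a_{\min}\rfloor$, where $a_{\min}$ is the least block size in $P$. If $X$ survives, its conditional expected cost is at most $\kappa^{-36}(s/s')^{36}r$. Together with Lemma 4 and (5), this gives
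$$\mathbb E\,\mathrm{HP}(X)\le\kappa^{-31}r+(1-\kappa^5)\kappa^{-36}r=\kappa^{-36}r. \qquad∎$$

## 4. Discussion of Capabilities

### 4.1 Compaction and Blockages

In Theorem 1, let $T$ be the first $m$ sites, row by row from the bottom, of a grid with $\lceil\sqrt m\rceil$ columns. Then $D<\sqrt m$. No block can slide left or down, and the only white space is the unfilled end of the top row. This floorplan is the packing of a sequence pair: list the rows downward in the first sequence and upward in the second, each from left to right.

Thus, for identical squares, the best compacted floorplan has at most 300 times the unconstrained minimum wire length. Since $T$ is arbitrary, Theorem 1 also covers frames with blocked sites.

### 4.2 Fixed-frame

We now remove the assumption of Theorem 2 that all blocks are much smaller than the frame.

**Theorem 3.** *Let the blocks fit in a $W\times H$ frame, and let the blocks and the frame have aspect ratio at most $\alpha$. For every $0<\varepsilon\le1$ and every reference floorplan $P$, there is a random floorplan in the $W\times(1+\varepsilon)H$ frame with stretch $(2\alpha/\varepsilon)^{O(1/\varepsilon)}$.*

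*Proof.* Scale so that $\min(W,H)=1$. Put $s=\varepsilon/8$, $\kappa=c_0s/\alpha$, $\eta=\kappa^{15}$ and $\tau_j=\eta^{2j}$. For some $1\le j\le\lceil8/\varepsilon\rceil$, the blocks with size in $(\tau_{j+1},\tau_j]$ have total area at most $\varepsilon WH/8$. By Lemma 2, pack them just above height $H$, in a strip of height $\varepsilon H/4$. Put the blocks of size more than $\tau_j$ where they lie in some fixed packing of the $W\times H$ frame.

Draw a grid of pitch $u=\eta\tau_j$. The bins are its squares inside the enlarged frame that overlap neither the strip nor a placed block. As in Step 4, rounding to the grid loses area $O(\alpha\eta)WH\le\varepsilon WH/4$. The bin area therefore exceeds the unplaced block area by at least $\varepsilon WH/2$. It is also at most $2WH$, so the ratio of block area to bin area is at most $1-\varepsilon/4$.

The unplaced blocks have size at most $\eta u$. Lemma 3 with $\gamma=\eta$ makes each bin an instance with slack $s$, to which we apply Theorem 2.

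Every net has half perimeter at most $3\alpha$. If $X$ contains a block of size more than $\tau_{j+1}$, then (1) bounds its stretch by $6\alpha^2/\tau_{j+1}$. Otherwise $X$ is split between bins with probability at most $r(X)/\tau_{j+1}$, and its stretch is at most $3\alpha/\tau_{j+1}+\kappa^{-36}$. ∎

Any outcome has a topology. So for any nets there is a topology on which the flow algorithm of [12], run in the enlarged frame, comes within this factor of the unconstrained optimum.

### 4.3 Minimum Area

**Theorem 4.** *For any blocks of aspect ratio at most $\alpha$, any weighted nets and any $0<\varepsilon\le1$, some floorplan has area at most $1+\varepsilon$ times the minimum area and wire length at most $(2\alpha/\varepsilon)^{O(1/\varepsilon)}$ times the minimum wire length.*

*Proof.* Let $W\times H$ be a frame of minimum area. By symmetry, assume $W\ge H$.

If $W/H>(\alpha/\varepsilon)^2$, we first reshape the frame. Let $k=\lfloor\sqrt{W/H}\rfloor$, and group the blocks by their centers into $k$ vertical slices of equal width. Each block has width at most $\alpha H$. Stacking the groups gives a packing in a $(W/k+\alpha H)\times kH$ frame, whose area is at most $(1+\varepsilon)WH$. Both its sides lie between $\frac12\sqrt{WH}$ and $3\sqrt{WH}$.

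In either case, apply Theorem 3 with aspect bound $\max\{6,(\alpha/\varepsilon)^2\}$, taking $P$ of minimum wire length. The area is at most $(1+\varepsilon)^2WH$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

### 4.4 Bounded Net Delay

Theorem 1 bounds each net in expectation. It cannot be strengthened to bound all nets in a single outcome. By [4, Theorem 1.2], for every $C$ there is a set of $n^2$ points of $\mathbb Z^2$, for some $n$, with no $C$-Lipschitz bijection onto the $n\times n$ grid. Center unit squares at these points and join every pair by a net. Each arrangement in the $n\times n$ frame then lengthens some net by a factor $\Omega(C)$. So white space has unbounded value for individual length bounds, although its value for total wire length is bounded.

## 5. Worst-case Examples

We show that the parameters in our bounds cannot be dropped.

**The target set.** Let $D$ be the longer side of the bounding box of $T$, and let one net contain all $m$ unit squares. Its length on $T$ is at least $D$, while its minimum is at most $2\sqrt m$. The factor $D/\sqrt m$ in Theorem 1 is therefore optimal up to a constant for every $T$.

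**The extra area.** Take the example of Section 1, with $k\ge24$. Its minimum area is $1+1/k$, and its minimum wire length is at most $2/\sqrt k$. A floorplan of area at most $(1+1/k)^2$ has both sides in $[1,1+3/k]$. Each small square then lies in one of four strips of thickness at most $3/k$ beside the unit square. Some strip contains small squares of total area at least $1/(4k)$, and these extend over length at least $1/12$. The net has length at least $1/12-1/k$.

Hence, even for squares, exact minimum area can cost a factor $\Omega(\sqrt m)$. The factors in Theorems 3 and 4 must be $\Omega(\varepsilon^{-1/2})$.

**The aspect ratio.** For $k\ge16$, take $k^2$ bars of width 1 and height $k^{-2}$, and $k^2$ squares of side $1/k$. Join each bar to its own square by a net of weight 1. Here $\alpha=k^2$, the blocks fit in a $1\times2$ frame, and the minimum wire length is at most $k$.

In a $1\times4$ frame, all bar centers lie on the vertical midline. Squares centered within $1/32$ of this line lie in a strip of area at most $1/2$, so at most half of the squares are so placed. The wire length is at least $k^2/64$. The factor in Theorem 3 must therefore be $\Omega(\sqrt\alpha)$, even for $\varepsilon=1$.

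## 6. Concluding Remarks

With center pins and no fixed pins, white space improves total wire length by at most a constant factor for identical square blocks. For blocks of arbitrary sizes and bounded aspect ratio, any fixed fraction of extra area brings the wire length within a constant factor of its minimum. The constants are far too large to predict gains on real circuits. What they show is that the worst-case loss does not grow with the number of blocks or the range of their sizes.

Three questions remain. We do not know the best constant for identical squares. For fixed $\alpha$, the factor in Theorem 4 lies between $\Omega(\varepsilon^{-1/2})$ and $(2/\varepsilon)^{O(1/\varepsilon)}$, and Theorem 2 gives a polynomial bound only for blocks that are small relative to the frame. We also do not know whether the floorplan of Theorem 4 can be required to be compacted to the lower-left corner.
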